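# WHAT A POINTWISE DEFINITION OF A VALLEY FLOOR CAN GUARANTEE

Claude

*Autonomous unpublished manuscript*

Gradient extremals and Newton trajectories are defined by conditions on the derivatives of a function at one point. We ask which connections between stationary points such a definition can guarantee. We admit all smooth functions on $\mathbb R^n$, $n\ge2$, with finitely many stationary points, all nondegenerate. We admit every closed condition on finitely many derivatives which is not always fulfilled at nonstationary points.

Any group of stationary points with equally many even and odd indices can be cut off from the others by a change of coordinates. The change moves points arbitrarily little, although its derivatives are not controlled. One change serves a whole compact family of conditions. In particular, for $n\ge3$ there are surfaces on which no succession of gradient extremals and Newton trajectories, in whatever directions, leads from any of the minima to any of the saddle points of index one.

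If the derivatives excluded by a condition form a connected set, one congruence decides exactly which groups can be cut off. For $n\ge3$, Newton trajectories can be made to pair given points of even and odd index arbitrarily, with different pairings on disjoint discs of search directions.

*Keywords:* Stationary points; Path following; Newton trajectory; Gradient extremal; h-principle

*Mathematics Subject Classifications 2020:* Primary 90C26, 58K05; Secondary 65H20, 57R70

## 1. INTRODUCTION

A reaction path leads from a minimum of a potential energy surface to a saddle point of index one. The steepest descent path has this property, but its computation starts at the saddle, which is the unknown. One therefore looks for curves whose points can be recognized from the derivatives at the point itself. Such curves can be traced from the minimum by predictor and corrector steps. The principal candidates are gradient extremals [2,12,21] and Newton trajectories [5,13,18,20].

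Quapp [17] combines the two in order to follow the streambed gradient extremal. His method finds the saddle if a continuous streambed leads there. Near a stationary point these curves are well understood, see [3] for a recent account. Further away, a gradient extremal may turn back [4,19], and a Newton trajectory may miss stationary points [22]. Failures of other saddle searches are analysed in [14].

These failures concern one definition at a time. They leave open whether another search direction, a combination of curves, or a definition using higher derivatives will always succeed. We treat all pointwise definitions at once and call them *rules*. Let $\chi(A)$ be the number of points of even index minus the number of points of odd index in a set $A$ of stationary points. For smooth functions with finitely many stationary points, all nondegenerate, we prove the following.

1. Any disjoint sets with $\chi(A)=0$ can be cut off, for all rules of a compact family, by an arbitrarily small displacement of the level sets (Theorem 4.1). Hence no rule is guaranteed to lead from a minimum to a saddle of index one. For $n\ge3$ all minima can fail at once (Corollary 4.2).
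2. Every rule has an integer *charge* $q$. If the complement of the rule is connected, then $A$ can be cut off exactly when $q$ divides $\chi(A)$ (Theorem 4.3). A single Newton trajectory already has the strongest guarantee, $q=0$.
3. For $n\ge3$, the pairings of given even and odd points by Newton trajectories can be prescribed independently on disjoint discs of directions (Theorem 4.5). The shares of the directions taken by these connections can approximate any doubly stochastic matrix (Corollary 4.6).

It also follows that the ends of a regular Newton trajectory need not differ in their index by one when $n\ge3$, contrary to [17, Proposition 2.2].

There are two restrictions. The surfaces which we construct may have large derivatives, so guarantees under quantitative assumptions on the valley remain possible. Also, methods with memory or with nonlocal information, such as the trajectory nets of [6], are not rules in our sense.

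Our tool, Theorem 3.2, is a form of the holonomic approximation of Eliashberg and Mishachev [8]. The idea of correcting one pure derivative at a time is due to Gromov [9]. It was applied to holonomic approximation by Álvarez-Gavela [1], and a proof by convex integration is given in [15]. For separating sets we give a short direct proof in which the function changes only by a diffeomorphism.

Section 2 defines rules, and Section 3 develops the tool. Section 4 contains the results on connections. An explicit polynomial example and a conclusion follow.

## 2. POINTWISE RULES

Let $n\ge2$. A *surface* is a function $f\in C^\infty(\mathbb R^n)$ whose stationary points are nondegenerate and form a finite set $S$. Its gradient is $g$, and its Hessian is $H$. For $A\subset S$ put

$$\chi(A)=\sum_{s\in A}(-1)^{\operatorname{ind}s}. \tag{1}$$

We call $A$ *balanced* if $\chi(A)=0$.

A *domain* is a compact $n$-dimensional submanifold of $\mathbb R^n$ with smooth boundary. It need not be connected. A *ball* is a domain diffeomorphic to the closed unit ball. The degree of a nonvanishing vector field on the boundary of a domain is the degree of its direction map. We use three standard facts [10].

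- **(F1)** If $W$ is a domain with $\partial W\cap S=\emptyset$, then $g$ has degree $\chi(S\cap W)$ on $\partial W$.
- **(F2)** Nonvanishing fields of equal degree on a closed connected hypersurface are homotopic through nonvanishing fields. A field of degree zero on a sphere extends over the ball without zeros.
- **(F3)** In a connected manifold of dimension at least two, finitely many distinct points can be moved to any distinct positions by an isotopy with compact support.

By (F3), disjoint subsets of $S$ can be enclosed in disjoint balls which contain no further stationary points.

Fix $k\ge1$. Let $J$ be the space of tuples $p=(p_1,\dots,p_k)$, where $p_d$ is a symmetric tensor of order $d$ on $\mathbb R^n$. Put $J_*=\{p\in J:p_1\ne0\}$ and

$$Jf(x)=(Df(x),\dots,D^kf(x)).$$

**Definition** A *rule* is a relatively closed set $\Sigma\subset J_*$ with $\Sigma\neq J_*$. Its *valley set* on $f$ is the closed set

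$$V_\Sigma(f)=S\cup\{x: Jf(x)\in\Sigma\}. \tag{2}$$

The Newton trajectory w.r.t. a unit vector $r$ belongs to the rule $p_1\in(0,\infty)\,r$. We denote its valley set by $N_r(f)$. The gradient extremals belong to the rule that $p_1$ is an eigenvector of $p_2$. The streambed lies in the smaller rule where the eigenvalue is the lowest one.

The valley set need not be a curve. For instance, one may require that $g$ lies in a fixed proper subspace, cf. [7]. A finite union of nowhere dense rules is a rule, so switching between different curves at their crossings is included.

**Definition** Rules $\Sigma_\omega$, $\omega\in\Omega$, form a *compact family* if $\Omega$ is a compact metric space and $\{(\omega,p):p\in\Sigma_\omega\}$ is closed in $\Omega\times J_*$.

The Newton trajectories w.r.t. all directions, together with the gradient extremals, form a compact family.

**Definition** A *fence function* is a smooth function $h$ with $h(x)\to+\infty$ for $|x|\to\infty$. Its *fence* is $\{h=0\}$, and its *inside* is $\{h<0\}$. A set $A\subset S$ is *cut off* for $\Sigma$ if some fence misses $V_\Sigma(f)$ and the stationary points inside are exactly those of $A$.

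Let $O$ be an open neighborhood of the fence of $h$. Then $|h|$ has a positive lower bound outside $O$. Consequently,

$$\sup|h'-h|\ \text{small}\quad\Longrightarrow\quad h'\ \text{has the same strict sign as } h \text{ outside } O. \tag{3}$$

**PROPOSITION 2.1** *Let $V=V_\Sigma(f)$.*

*(a) If $A$ is cut off, every component of $V$ which meets $A$ is compact and has all its stationary points in $A$.*

*(b) For every compact component $C$ of $V$ there is a domain $W$ with $\partial W\cap V=\emptyset$ and $W\cap S=C\cap S$.*

*Proof* (a) The fence function cannot change its sign on a connected subset of $V$, and its inside is bounded.

(b) A compact component of the locally compact space $V$ has arbitrarily small neighborhoods which are compact and open in $V$. Take one, $C'$, without further stationary points. Choose a fence function with $h\le-1$ on $C'$ and $h\ge1$ on $V\setminus C'$. For a regular value $c\in(-1,1)$, put $W=\{h\le c\}$. ■

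The next statement is the classical degree argument for the global Newton method, cf. [13,20].

**PROPOSITION 2.2** *The stationary points of a compact component of $N_r(f)$ form a balanced set.*

*Proof* Take $W$ from Proposition 2.1. On $\partial W$ the gradient omits the direction $r$, so its degree is zero. Apply (F1). ■

We call $r$ *regular* if it is a regular value of $g/|g|$ on $\mathbb R^n\setminus S$. Equivalently, the trajectory contains no extraneous singularity, i.e. no point with $g\ne0$ and $\operatorname{adj}(H)g=0$. Almost every direction is regular by Sard's theorem. For regular $r$, the set $N_r(f)$ is a one-dimensional manifold with boundary $S$, because $g$ is a local diffeomorphism at each stationary point.

**Definition** An *$\varepsilon$-change* of a surface $f_0$ is a function $f=f_0\circ\varphi$, where $\varphi$ is a smooth diffeomorphism with compact support in $\mathbb R^n\setminus S$ and $\sup|\varphi(x)-x|<\varepsilon$.

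An $\varepsilon$-change has the same stationary points as $f_0$ and agrees with $f_0$ near them. The map $\varphi$ carries its sublevel sets onto those of $f_0$. Thus all barrier heights between stationary points are preserved.

## 3. PRESCRIBING THE DERIVATIVES ON A FENCE

For fence functions $h=(h_1,\dots,h_m)$ let $K(h)$ be the union of their fences. The fences may intersect. We first correct one pure derivative.

**PROPOSITION 3.1** *Let $f$ be a surface, $d\ge1$, $e$ a unit vector, and $a$ a smooth function with compact support in $\mathbb R^n\setminus S$. If $d=1$, assume that $g$ is nowhere parallel to $e$ on $\operatorname{supp}a$.*

*For every $\eta>0$ there are fence functions $h'_i$ with $|h'_i-h_i|\le\eta$, and an $\eta$-change $f+u=f\circ\varphi$ with $\varphi$ supported in $\operatorname{supp}a$, such that*

$$|D^ju|<\eta\ \text{ on }\mathbb R^n\ \ (j<d),\qquad |D^du-a\,e^{\otimes d}|<\eta\ \text{ on }K(h'). \tag{4}$$

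*Proof* Put

$$w(x,\theta)=\prod_{i=1}^m\bigl(h_i(x)-\eta\cos\theta\bigr)^2,\qquad \beta(x,\theta)=1-\frac{w(x,\theta)}{\bar w(x)}, \tag{5}$$

where $\bar w$ is the mean of $w$ over $\theta\in[0,2\pi]$. For each $x$, the function $w(x,\cdot)$ is nonnegative and has only finitely many zeros in a period. Hence $\bar w>0$.

The function $\beta$ is a trigonometric polynomial in $\theta$ without constant term, and its coefficients are smooth in $x$. So there is a function $B$ of the same kind with $\partial_\theta^dB=\beta$. For large $N$ define

$$u(x)=N^{-d}a(x)\,B(x,N\langle e,x\rangle),\qquad h_i'(x)=h_i(x)-\eta\cos(N\langle e,x\rangle). \tag{6}$$

Uniformly in $x$ we have $D^ju=O(1/N)$ for $j<d$, and

$$D^du=a(x)\,\beta(x,N\langle e,x\rangle)\,e^{\otimes d}+O(1/N).$$

On $K(h')$ one factor of $w(x,N\langle e,x\rangle)$ vanishes, so $\beta=1$ there. This gives (4).

It remains to find $\varphi$. Near $\operatorname{supp}a$ define the vector field

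$$X=\frac{g}{|g|^2}\quad(d\ge2),\qquad X=\frac{P_eg}{|P_eg|^2}\quad(d=1),$$

where $P_e=I-ee^T$. It does not depend on $N$, and $Xf=1$. Moreover $Xu=O(1/N)$. For $d=1$ this holds because $X$ is orthogonal to $e$, so the fast variable is not differentiated. For large $N$ the field

$$Y_t=-\frac{u\,X}{1+t\,Xu},\qquad 0\le t\le1,$$

is therefore smooth, supported in $\operatorname{supp}a$, and of size $O(1/N)$. Its flow $\psi_t$ satisfies

$$\frac{d}{dt}\bigl[(f+tu)\circ\psi_t\bigr]=\bigl[u+Y_t(f+tu)\bigr]\circ\psi_t=0.$$

Take $\varphi=\psi_1^{-1}$. ■

**THEOREM 3.2** *Let $f_0$ be a surface, $h=(h_1,\dots,h_m)$ fence functions, and $U$ an open set with $K(h)\subset U\subset\mathbb R^n\setminus S$. Let $\sigma:U\to J_*$ be continuous. Assume that its first component $\sigma_1$ is homotopic to $\nabla f_0$ through nonvanishing fields on $U$.*

*For every $\varepsilon>0$ there are an $\varepsilon$-change $f=f_0\circ\varphi$ with $\varphi$ supported in $U$, and fence functions $h_i'$ with $|h_i'-h_i|<\varepsilon$ and $K(h')\subset U$, such that*

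$$|Jf-\sigma|<\varepsilon\quad\text{on }K(h'). \tag{7}$$

*Proof* After shrinking $U$, we may assume that it is bounded and that all data are defined near $\bar U$. By approximation we may assume that $\sigma$ is smooth. Fix $\delta>0$ so small that an error below $\delta$ in each component implies (7).

**Part (i)** describes one step. Suppose that the current surface $f$ and the current fences satisfy $K(h)\subset U$ and

$$|D^jf-\tau_j|<\delta\quad\text{on }K(h),\qquad j=1,\dots,d, \tag{8}$$

with continuous tensor fields $\tau_j$ on $U$. Let $a$ be smooth on $U$, and let $e$ be a unit vector. If $d=1$, suppose also that

$$\operatorname{dist}(\tau_1,\mathbb Re)>\delta\quad\text{on }\operatorname{supp}a. \tag{9}$$

We claim that (8) can be achieved with $\tau_d+a\,e^{\otimes d}$ in place of $\tau_d$, by an arbitrarily small displacement and an arbitrarily small change of the fence functions.

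By compactness, (8) holds with some $\delta_0<\delta$ on an open set $O$ with $K(h)\subset O\subset U$. Take a smooth function $\kappa$ with compact support in $O$ which equals one on an open neighborhood $O'$ of $K(h)$. If $d=1$, then (9) shows that $\nabla f$ is not parallel to $e$ on $\operatorname{supp}(\kappa a)$.

Apply Proposition 3.1 to $\kappa a$ with $\eta<\delta-\delta_0$. By (3) we have $K(h')\subset O'$ for small $\eta$. Now (4) proves the claim.

**Part (ii)** concerns the gradient. Cut the homotopy into short time intervals and smooth the intermediate fields. This gives $\mu>0$ and smooth fields $\gamma_0=\nabla f_0,\gamma_1,\dots,\gamma_T=\sigma_1$ on $\bar U$ with

$$|\gamma_t|\ge\mu,\qquad|\gamma_{t+1}-\gamma_t|\le\mu/4.$$

We may assume $\delta<\mu/5$. Choose a finite smooth partition of unity $(\kappa_\alpha)$ on $\bar U$, and points $x_\alpha\in\bar U$, such that $|\gamma_t-\gamma_t(x_\alpha)|\le\mu/4$ on $\operatorname{supp}\kappa_\alpha$ for all $t$.

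For each $t$ and $\alpha$, choose an orthonormal basis in which all coordinates of $\gamma_t(x_\alpha)$ are equal. This vector has distance at least $\mu/\sqrt2$ from each coordinate axis. Expand $\kappa_\alpha(\gamma_{t+1}-\gamma_t)$ in that basis. We obtain $n$ terms of the form $a\,e$.

We pass from $\gamma_t$ to $\gamma_{t+1}$ by adding these terms one at a time, for one $\alpha$ after the other. Every partial sum $\tau_1$ stays within $\mu/4$ of $\gamma_t$. On the support of the next term we thus have

$$\operatorname{dist}(\tau_1,\mathbb Re)\ge\mu/\sqrt2-\mu/2>\mu/5.$$

So (9) holds in every step. Starting with $\tau_1=\nabla f_0$, we arrive at (8) with $d=1$ and $\tau_1=\sigma_1$.

**Part (iii)** treats $d=2,\dots,k$ in turn. Let the orders below $d$ be finished. Then (8) holds with $\tau_j=\sigma_j$ for $j<d$ and with $\tau_d=D^df$, where $f$ is the current surface. The symmetric tensors of order $d$ have a basis consisting of pure powers $e_i^{\otimes d}$. Write

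$$\sigma_d-D^df=\sum_i a_i\,e_i^{\otimes d}$$

and apply Part (i) to each term.

The total number of steps is finite and is known in advance. Hence the tolerances $\eta$ can be chosen with a sum below $\varepsilon$. ■

## 4. CONNECTIONS BETWEEN STATIONARY POINTS

### The Separation Theorem

**THEOREM 4.1** *Let $f_0$ be a surface and $(\Sigma_\omega)$ a compact family of rules. Let $D_1,\dots,D_m$ be disjoint balls whose boundaries miss $S$, and let each set $A_i=S\cap D_i$ be balanced.*

*For every $\varepsilon>0$ there is one $\varepsilon$-change $f$ of $f_0$ on which every $A_i$ is cut off for every $\Sigma_\omega$. The fence and its inside can be taken in $D_i$.*

*Proof* For each $\omega$ choose a point of $J_*\setminus\Sigma_\omega$. A neighborhood of this point is missed by all rules with parameter near $\omega$. By compactness there are $p^1,\dots,p^L\in J_*$ and $\delta>0$ such that every rule of the family misses the $\delta$-neighborhood of at least one $p^l$.

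Inside $D_i$ choose $L$ spheres parallel and close to $\partial D_i$. Each of them encloses $A_i$ and is the fence of a function $h_{il}$ which is negative exactly in the enclosed region. Give the spheres disjoint collars $U_{il}\subset D_i\setminus S$, and put $\sigma=p^l$ on $U_{il}$.

By (F1), the gradient has degree zero on each sphere. By (F2), it is homotopic to $\sigma_1$ on each collar. Apply Theorem 3.2 with a tolerance below $\varepsilon$ and $\delta$. By (3), we may assume that the new fence of $h'_{il}$ lies in $U_{il}$ and still encloses exactly $A_i$.

On this fence $|Jf-p^l|<\delta$. Thus, for every $\omega$ and $i$, one of the $L$ fences around $A_i$ misses $V_{\Sigma_\omega}(f)$. ■

**Definition** Two stationary points are *joined* by a family of rules if they lie in one component of $V_{\Sigma_\omega}(f)$ for some $\omega$. A *chain of searches* is a finite sequence of stationary points in which each point is joined to the next.

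The rule, for instance the search direction, may be chosen anew in each link of the chain.

**COROLLARY 4.2** *Let a compact family of rules, a surface $f_0$ and $\varepsilon>0$ be given.*

*(a) Suppose that $f_0(x)\to\infty$ for $|x|\to\infty$. For any given minimum there is an $\varepsilon$-change on which it is joined to no other stationary point.*

*(b) Let $n\ge3$. There is a surface $f$ with $|f-f_0|<\varepsilon$ on which no chain of searches leads from any minimum to any saddle of index one. It agrees with $f_0$ near $S$ and outside a compact set. Its additional stationary points have index two or three.*

*Proof* (a) By Morse theory, $\chi(S)$ is the Euler characteristic of $\mathbb R^n$, which is one. So $S$ without the given minimum is balanced. Apply Theorem 4.1.

(b) Near any nonstationary point one can create a pair of nondegenerate stationary points of indices two and three [16, Lemma 8.2]. After rescaling, this modification has arbitrarily small support and size. Create one pair for each saddle of index one.

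Let $A$ consist of all saddles of index one and all new points of index two. It is balanced and contains no minimum. Cut it off by Theorem 4.1, with a displacement so small that the values of the function change by less than $\varepsilon$ in total. By Proposition 2.1(a), no link of a chain can enter $A$ from outside. ■

*Note* The fences are compact and the rules are closed. So the same fences work for every function which is $C^{\max(k,2)}$-close to $f$ on the balls $D_i$, and they enclose stationary points of the same indices. The separation therefore occurs for an open set of functions, and in particular for polynomials.

*Note* A rule may also depend on the position and on the value of $f$. Let $\Sigma\subset\mathbb R^n\times\mathbb R\times J_*$ be closed and contained in countably many submanifolds of codimension at least two. For $n\ge3$ this covers curves given by $n-1$ independent equations. Disjoint balanced sets $A_i$ can still be cut off for $\Sigma$, if we also allow an arbitrarily small translation and additive constant.

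Indeed, pass disjoint smooth arcs $\Gamma_i$ through the sets $A_i$, avoiding the other stationary points. Consider the triples $(\xi,c,p)$ for which $(x+\xi,f_0(x)+c,p)\in\Sigma$ at some $x\in\bigcup\Gamma_i$. They form a null set, by counting dimensions. Take a triple outside this set with small $\xi$ and $c$, and replace $f_0$ by $f_0(\cdot-\xi)+c$. The proof of Theorem 4.1 now applies with $\sigma=p$ and with thin balls around the arcs $\Gamma_i+\xi$.

### The Charge of a Rule

Theorem 4.1 gives the groups which can be cut off for all rules. We now determine those which can be cut off for one given rule.

Put $Z=J_*\setminus\Sigma$. Consider all domains $W$ and all continuous maps $\sigma:\partial W\to Z$. The degrees of the fields $\sigma_1$ form a subgroup of $\mathbb Z$. Indeed, a constant map gives zero, disjoint translates give sums, and a reflection of $W$ changes the sign.

**Definition** The *charge* of $\Sigma$ is the generator $q\ge0$ of this subgroup.

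**THEOREM 4.3** *Let $\Sigma$ be a rule of charge $q$.*

*(a) On every surface, $\chi(C\cap S)\in q\mathbb Z$ for each compact component $C$ of the valley set. Likewise $\chi(A)\in q\mathbb Z$ for each set $A$ which is cut off.*

*(b) Let $Z$ be connected. Let $A_1,\dots,A_m$ be disjoint sets of stationary points of a surface $f_0$, with $\chi(A_i)\in q\mathbb Z$. For every $\varepsilon>0$ there is an $\varepsilon$-change on which all $A_i$ are cut off.*

*Proof* (a) Take $W$ from Proposition 2.1(b), put $\sigma=Jf$, and use (F1). The second assertion follows by summing over the components which meet $A$.

(b) Choose a domain $W$ and a map $\sigma:\partial W\to Z$ of degree $\chi(A_i)$. We first make $\partial W$ connected.

If it is not, take a shortest segment between two different boundary components. Its interior misses $\partial W$. Add a thin tube along the segment to $W$ if the segment runs outside, and remove such a tube if it runs inside. After the corners are rounded, there is one boundary component less.

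Deform $\sigma$ so that it is constant near both ends of the segment. Since $Z$ is open and connected, the two constants are joined by a path in $Z$. This path extends $\sigma$ over the solid tube, so the degree on the new boundary is unchanged. Repeat the procedure until $\partial W$ is connected.

Now take disjoint balls $D_i$ with $S\cap D_i=A_i\subset\operatorname{int}D_i$. Place a small copy of $W$ in $D_i$. By (F3), move it within $D_i$ until its interior contains $A_i$. On its connected boundary, $\sigma_1$ and $\nabla f_0$ have the same degree. They are homotopic by (F2).

Do this for every $i$, and extend $\sigma$ to collars of the boundaries by projection. The values of $\sigma$ form a compact subset of the open set $Z$. Theorem 3.2 and (3) give fences around the sets $A_i$ on which $Jf\in Z$. ■

*Note* A Newton trajectory has charge zero, since $\sigma_1$ omits the direction $r$. The streambed rule has charge one. To see this, take $\sigma(x)=(x,xx^T)$ on the unit sphere, where the gradient belongs to the highest eigenvalue. This boundary is already connected, so the proof above cuts off every stationary point from all the others.

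For $k\ge2$ every charge occurs. Let $\psi:S^{n-1}\to S^{n-1}$ be smooth of degree $q$. Take for $Z$ a thin tubular neighborhood of the embedded sphere $y\mapsto(\psi(y),\operatorname{diag}y,0,\dots,0)$.

### Rewiring the Newton Trajectories

Let $a_1,\dots,a_\ell$ be distinct stationary points of even index of a surface $f_0$. Let $b_1,\dots,b_\ell$ be distinct stationary points of odd index.

**COROLLARY 4.4** *Let $D_i$ be disjoint balls with $S\cap D_i=\{a_i,b_i\}\subset\operatorname{int}D_i$. For every $\varepsilon>0$ there is an $\varepsilon$-change $f$ such that, for every direction $r$, the component of $N_r(f)$ through $a_i$ lies in $D_i$ and contains $b_i$.*

*Proof* Apply Theorem 4.1 to the family of all directions. The component through $a_i$ is compact and lies in $D_i$. By Proposition 2.2 it is balanced. ■

The ball $D_i$ may be a thin neighborhood of any smooth arc from $a_i$ to $b_i$ which avoids the other stationary points and balls. So the route is as arbitrary as the partner. For $n\ge3$ the partner may also depend on the direction.

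**THEOREM 4.5** *Let $n\ge3$. Let $C_1,\dots,C_m\subset S^{n-1}$ be disjoint smooth closed discs, and let $\pi_1,\dots,\pi_m$ be permutations of $\{1,\dots,\ell\}$.*

*For every $\varepsilon>0$ there is an $\varepsilon$-change $f$ with the following property. For all $i$, $j$ and $r\in C_j$, the component of $N_r(f)$ through $a_i$ is compact, and its stationary points are exactly $a_i$ and $b_{\pi_j(i)}$.*

*Proof* We construct a field of directions with the required connections, without asking that it comes from a gradient. Then we transfer it by Theorem 3.2.

**Part (i)** Let $A$ be the set of the $2\ell$ given points. Take a ball $D$ with $S\cap D=A\subset\operatorname{int}D$. The map $G_0=\nabla f_0/|\nabla f_0|$ has degree zero on $\partial D$. By changing it in a collar of $\partial D$, we obtain a smooth map $G:\mathbb R^n\setminus S\to S^{n-1}$ which is constant on $\partial D$ and equals $G_0$ near $S$.

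Choose distinct regular values $r_1,\dots,r_m$ of $G$, different from that constant. The set

$$L_j=A\cup\bigl(D\cap G^{-1}(r_j)\bigr)$$

is a compact one-dimensional manifold with boundary $A$. It consists of $\ell$ arcs and possibly some circles. Different sets $L_j$ meet only in $A$.

For each $j$ choose an embedded path in $\operatorname{int}D\setminus A$ which crosses each arc of $L_j$ once, nontangentially, and otherwise misses $L_1\cup\dots\cup L_m$. Since $n\ge3$, these paths exist and can be chosen disjoint. Thicken them to disjoint thin balls $B_j$.

The ball $B_j$ misses $L_{j'}$ for $j'\neq j$. It meets $L_j$ in one short piece of each arc, transversally to $\partial B_j$. Removing these pieces leaves $2\ell$ arcs. Each joins a point $s\in A$ to a point $s'\in\partial B_j$.

The points $s'$ are the preimages of $r_j$ under $G|_{\partial B_j}$. The degree of $G$ around $s$ is $(-1)^{\operatorname{ind}s}$. The orientation of the preimage arc from $s$ to $s'$ shows that the local degree at $s'$ is also $(-1)^{\operatorname{ind}s}$, up to one sign common to all $s$.

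**Part (ii)** We change $G$ inside each $B_j$. By (F3), there are disjoint closed discs $E_1,\dots,E_\ell\subset\partial B_j$ such that $E_i$ contains $a_i'$ and $b'_{\pi_j(i)}$ in its interior. Identify $B_j$ with the unit ball, and put

$$T_i=\{ty:\ y\in E_i,\ \tfrac12\le t\le1\}.$$

These sets are disjoint topological balls.

On $\partial B_j\setminus\bigcup\operatorname{int}E_i$, the map $G$ takes values in $S^{n-1}\setminus\{r_j\}\cong\mathbb R^{n-1}$. Extend it continuously, with values in this set, over the closure of $B_j\setminus\bigcup T_i$. On $\partial T_i$ the value $r_j$ now has exactly two preimages, of opposite sign. The degree is zero, so the map extends over $T_i$.

We obtain a continuous map $G':\mathbb R^n\setminus S\to S^{n-1}$ which equals $G_0$ near $S$. The space $\mathbb R^n\setminus S$ has the homotopy type of a wedge of spheres, one around each point of $S$. The degrees on these spheres agree, so $G'$ is homotopic to $G_0$.

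**Part (iii)** Put $Y_j=S\cup G'^{-1}(r_j)$. Let $Y_{ji}$ consist of the arc from $a_i$ to $a_i'$, the arc from $b_{\pi_j(i)}$ to $b'_{\pi_j(i)}$, and the part of $Y_j$ in the ball $T_i\subset B_j$. This set is compact.

Its complement in $Y_j$ is closed. Indeed, the complement consists of the other sets $Y_{ji'}$, the circles of $L_j$, compact subsets of the other balls $B_{j'}$, and a closed set outside $D$. Hence there is a fence function $h_{ji}$ which is negative on $Y_{ji}$ and positive on $Y_j\setminus Y_{ji}$. Its fence encloses exactly the stationary points $a_i$ and $b_{\pi_j(i)}$.

On the fences of $h_{j1},\dots,h_{j\ell}$, the map $G'$ omits $r_j$. By compactness it omits a neighborhood $Q_j$ of $r_j$. By shrinking the discs and using (F3), we find a diffeomorphism $\psi$ of the sphere, isotopic to the identity, with $\psi^{-1}(C_j)\subset Q_j$ for all $j$. Then $\psi\circ G'$ keeps a positive distance from $C_j$ near these fences.

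Apply Theorem 3.2 with $k=1$ and $\sigma=\psi\circ G'$ to all the fences at once. For a small tolerance, the gradient direction avoids $C_j$ on the new fences belonging to $j$. So $\{a_i,b_{\pi_j(i)}\}$ is cut off for every $r\in C_j$. Propositions 2.1 and 2.2 finish the proof. ■

The Newton trajectories between two stationary points form reaction channels [11]. Let $\mu_{ab}(f)$ be the normalized measure of the set of regular directions for which the arc starting at $a$ ends at $b$. Exactly one arc starts at each stationary point. Hence the matrix $(\mu_{a_ib_l})$ is nonnegative, with row and column sums at most one.

**COROLLARY 4.6** *Let $n\ge3$, and let $M$ be any doubly stochastic $\ell\times\ell$ matrix. For every $\varepsilon>0$ there is an $\varepsilon$-change $f$ with*

$$|\mu_{a_ib_l}(f)-M_{il}|<\varepsilon\quad\text{for all } i,l.$$

*Proof* By Birkhoff's theorem, $M$ is a convex combination of the matrices of permutations $\pi_1,\dots,\pi_m$, with weights $\lambda_j>0$. Divide the sphere, up to a null set, into open lunes of angles $2\pi\lambda_j$. The $j$th lune contains a smooth closed disc $C_j$ of measure greater than $\lambda_j-\varepsilon/m$. Apply Theorem 4.5. The directions outside the discs have total measure less than $\varepsilon$. ■

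## 5. EXAMPLE: FROM A MINIMUM TO INDEX THREE

The simplest consequence of Corollary 4.4 can be checked by hand. In $\mathbb R^3$ put

$$u=z-\tfrac13x^3+x,\qquad t(x)=(4-x^2)(1+x^2),$$

and consider the polynomial

$$f(x,y,z)=\int_0^x t(s)(s^2-1)\,ds+t(x)\,u-2xu^2+uy-\tfrac12xy^2. \tag{10}$$

Its first derivatives are

$$f_x=2xu+(1-x^2)y-2u^2-\tfrac12y^2,\qquad f_y=u-xy,\qquad f_z=t(x)-4xu+y.$$

On the curve $c(x)=(x,0,\tfrac13x^3-x)$ we have $u=y=0$, and hence $g=(0,0,t(x))^T$. So $c$ is a Newton trajectory w.r.t. $r=(0,0,1)^T$ for $-2<x<2$. Its two ends are stationary, and no stationary point lies between them. Along the curve,

$$H=\begin{pmatrix}2x(1-x^2)&1-x^2&2x\\ 1-x^2&-x&1\\ 2x&1&-4x\end{pmatrix},\qquad \operatorname{adj}(H)\,g=t(x)(1+x^2)\,c'(x). \tag{11}$$

Thus the arc contains no extraneous singularity.

At $x=-2$ the leading principal minors of $H$ are $12,\ 15,\ 100$. At $x=2$ they are $-12,\ 15,\ -100$. The arc therefore joins a minimum to a point of index three. Adding squares of further variables gives an example for every $n\ge3$.

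For these dimensions, the index difference one in [17, Proposition 2.2] must be replaced by an odd index difference. By Corollary 4.4, every odd difference up to $n$ occurs.

## 6. CONCLUSION

On the class of all smooth surfaces, no pointwise definition guarantees a path from a minimum to a saddle of index one. Higher derivatives, valley sets of higher dimension, and the trial of all search directions do not change this. For a rule with connected complement, the groups of stationary points which can be cut off are determined by one congruence, and only the parities of the indices enter it. A guarantee for saddle search must therefore use assumptions on the surface, such as the continuous streambed required in [17], or information beyond a test of the derivatives at the current point.
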